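# Representations of every cardinality: how many nondominated points have to be generated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Insertion methods for discrete representations deliver evenly spaced points only for a few cardinalities. A common remedy is to generate a larger pool of nondominated points and filter it afterwards. We ask how large a pool must be if, for every cardinality up to $K$, it is to contain a representation whose coverage error, or uniformity level, is within a factor $1+\varepsilon$ of optimal, where $0<\varepsilon\le1$. The worst-case answer is $\Theta(K\min\{K,1/\varepsilon\})$. Pools of this size exist for every compact nondominated set, whatever the metric and the number of objectives. The matching lower bound holds for each measure separately and with only two objectives: for finite sets under the Manhattan, Euclidean and Chebyshev metrics, and for connected sets under the Chebyshev metric.

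Connected biobjective sets under the Manhattan metric behave differently. For $K\ge1/\varepsilon$, a factor $(\log 1/\varepsilon)^{0.086}$ can be saved, while $\Omega(K\varepsilon^{-0.596})$ points remain necessary. If the arithmetic Kakeya conjecture holds, $0.596$ may be replaced by any exponent below $1$. For these sets we also determine, up to an additive constant, at how many cardinalities insertion without filtering can be nearly equidistant.

## 1 Introduction

A decision maker (DM) facing several objectives can usually examine only a small part of the nondominated set $N$. A finite subset $R\subseteq N$ chosen for this purpose is called a representation. Following Sayın (2000), it is judged by its cardinality, its coverage error and its uniformity level, the last two being
$$\Gamma(R)=\max_{y\in N}\min_{y'\in R}d(y,y'),\qquad \Delta(R)=\min_{y,y'\in R,\ y\ne y'}d(y,y').$$
We assume throughout that $N$ is compact. With two objectives, $d$ is the Manhattan, Euclidean or Chebyshev metric, denoted by $p=1,2,\infty$.

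Kidd, Lusby and Larsen (2020) showed that an equidistant representation containing both ends of a biobjective nondominated set has optimal uniformity. If its cardinality is odd, its even-numbered points have optimal coverage. Their Voronoi cut method approaches such representations by repeated bisection. They point out that this limits the DM to the cardinalities $2^q+1$, and they compare the method with competitors that first generate more points and then filter them.

We study what it costs to remove this limitation when the points are generated before the DM has settled on a cardinality. Write
$$\Gamma_k=\min_{|R|\le k}\Gamma(R),\qquad \Delta_k=\max_{|R|=k}\Delta(R).$$
Fix an integer $K\ge2$ and a tolerance $0<\varepsilon\le1$, and put
$$\mu=\min\{K,1/\varepsilon\}.$$
We call $P\subseteq N$ a *coverage pool* if, for every $2\le k\le\min\{K,|N|\}$, it contains a set $R$ with $|R|\le k$ and $\Gamma(R)\le(1+\varepsilon)\Gamma_k$. We call it a *uniformity pool* if, for every such $k$, it contains a set $R$ with $|R|=k$ and $\Delta(R)\ge\Delta_k/(1+\varepsilon)$. A lower bound on the size of pools applies to every method of generation and every filter, even if $N$ is known in advance.

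Our results address four questions.

1. *Is the restriction to $2^q+1$ points inherent in insertion?* Essentially it is. For connected biobjective $N$ and $p=1$, no insertion method keeps the ratio of the largest to the smallest gap below $\sqrt2$ at more than $\log_2K+2$ cardinalities up to $K$. Theorem 1 gives the sharp coefficient of $\log_2K$ for every ratio below $2$.

2. *How large a pool is sufficient?* Pools of $O(K\mu)$ points exist, with a constant independent of the metric and the number of objectives (Theorem 2). With two objectives, $O(K/\varepsilon)$ Voronoi cuts produce a pool (Proposition 1).

3. *Can any method do better?* Not in the worst case. Our main result, Theorem 3, shows that $\Omega(K\mu)$ points are needed for either measure. It holds for finite biobjective sets with $p=1,2,\infty$, and for connected ones with $p=\infty$.

4. *Does the same bound hold for connected biobjective sets with $p=1$?* It does not, because nearly equidistant representations can share points (Theorem 4). We limit the possible saving by a reduction to the arithmetic Kakeya problem (Theorem 5). The exact order in this case remains open.

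Section 2 discusses earlier work. Sections 3 to 6 take the four questions in turn, and Section 7 concludes.

## 2 Review of existing results

Work on filtering usually takes the candidate points as given. Vaz et al. (2015) give polynomial algorithms for selecting an optimal subset with two objectives. Boehmer and Wittmann (2025) prove NP-hardness with three. These results do not say how many candidates are needed.

If a factor $2$ is acceptable, $K$ candidates suffice. Inserting the farthest point at each step is within this factor at every cardinality, both for coverage (Gonzalez, 1985) and for uniformity (Ravi et al., 1994). The usual way to reach $1+\varepsilon$ is to refine such a set to a net (Agarwal and Procopiuc, 2002; Ceccarello et al., 2017). This gives a power of $1/\varepsilon$ that grows with the dimension. Proposition 1 is this known argument applied to two objectives, whereas Theorem 2 removes the dependence on the dimension.

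Lower bounds are known for coresets that must preserve the cost of *every* set of centres (Kluk et al., 2026). They do not apply to pools, since $k$ points always suffice for one cardinality $k$. We are not aware of an earlier lower bound for pools that grows with $1/\varepsilon$.

For nested point sets on a circle, de Bruijn and Erdős (1949) proved that the ratio of the largest to the smallest gap has upper limit at least $2$. Pronzato and Zhigljavsky (2023) give a version for designs in Euclidean space. Inequality (1) below is the halving argument behind such results, and Theorem 1 refines it to a sharp count.

Equidistant points on a line form an arithmetic progression. Unions of exact progressions were studied by Gilboa and Pinchasi (2014), who note that the multiplication table yields a small union, and by Green and Ruzsa (2019). A nearly optimal representation can drift away from every fixed progression and borrow points from many others. Controlling this is the main difficulty in Section 5.

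## 3 Insertion without filtering

With two objectives we order $N$ by the first objective. If $y,y',y''$ appear in this order, then
$$d(y,y')\le d(y,y'')\quad\text{and}\quad d(y',y'')\le d(y,y'').$$
We call this *monotonicity*. Also, the Manhattan distance between $y,y'\in N$ is $|\varphi(y)-\varphi(y')|$, where $\varphi(y)=y_1-y_2$. For $p=1$, a connected set $N$ is therefore isometric to an interval.

An *insertion sequence* is a chain $R_2\subset R_3\subset\cdots$ with $|R_k|=k$, where $R_2$ consists of the two ends of $N$. A *gap* is the part of $N$ between two consecutive points. We call $R_k$ *$\beta$-balanced* if its longest gap is at most $\beta$ times its shortest. On an interval this means $2\Gamma(R_k)\le\beta\Delta(R_k)$.

**Theorem 1** *Let $N$ be a connected biobjective nondominated set with more than one point, and let $p=1$. For $1\le\beta<2$ put $\ell=\lfloor1/(1-\log_2\beta)\rfloor$. In any insertion sequence, at most $\ell\log_2K+\ell+1$ of $R_2,\dots,R_K$ are $\beta$-balanced. In some insertion sequence, at least $\ell\lfloor\log_2((K-1)/\ell)\rfloor$ of them are, for every $K>\ell$.*

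**Proof:** Identify $N$ with $[0,1]$. Let $S_1\subset\dots\subset S_J$ be the balanced sets among $R_2,\dots,R_K$, and let $G_j$ be the length of the longest gap of $S_j$. We may assume $J\ge2$. For $j<J$, let $b_j$ be the length of the shortest gap of $S_j$ that is subdivided in $S_{j+1}$. Then $S_{j+1}$ has a gap of length at most $b_j/2$, so
$$G_{j+1}\le\tfrac\beta2\,b_j\le\tfrac\beta2\,G_j.\tag{1}$$
In particular the $b_j$ decrease.

Suppose $j+\ell<J$, and let $I$ be a shortest gap of $S_{j+1}$. By (1) and the choice of $\ell$,
$$G_{j+\ell+1}\le(\beta/2)^\ell\,\beta|I|=2(\beta/2)^{\ell+1}|I|<|I|.$$
So $I$ is first subdivided in some $S_{i+1}$ with $j<i\le j+\ell$. It follows that $b_{j+\ell}\le b_i\le|I|\le b_j/2$. Since $b_1\le1$ and $b_{J-1}\ge G_J\ge1/K$, we get $\lfloor(J-2)/\ell\rfloor\le\log_2K$. This gives the first claim.

For the second, start with $\ell$ gaps of lengths proportional to $2^{-i/\ell}$ for $0\le i<\ell$. In each phase bisect all longest gaps, one at a time. After each phase the lengths are again proportional to $\ell$ consecutive powers of $2^{-1/\ell}$, so their ratio is $2^{1-1/\ell}\le\beta$. Every $\ell$ phases double the number of gaps. □

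For $\beta<\sqrt2$ we have $\ell=1$, so the cardinalities $2^q+1$ are as numerous as possible up to an additive constant. To serve all cardinalities with a small tolerance, one has to filter.

## 4 Constructing small pools

Taking one optimal representation for each cardinality gives a pool of at most $K^2$ points. To obtain $O(K/\varepsilon)$, we change a representation only where its points are close to one another. We then charge the changes to the resulting fall in cardinality.

**Theorem 2** *Every compact metric space $N$ has a coverage pool and a uniformity pool, each with at most $11K\mu$ points.*

**Proof:** We may assume $|N|>K$, and it suffices to prove the bound $11K/\varepsilon$. Put $t=\lceil\log_{1+\varepsilon}10\rceil\le3.33/\varepsilon+1$. We use the fact that a graph without isolated vertices has a dominating set containing at most half its vertices (Ore, 1962).

*Coverage.* For $i\ge0$ let $r_i=(1+\varepsilon)^i\Gamma_K$, and let $m_i$ be the least cardinality of a set with coverage error at most $r_i$. Thus $K\ge m_0\ge m_1\ge\cdots$. We choose sets $R_i$ attaining $m_i$ inductively. Call $y\in R_i$ *isolated* if no other point of $R_i$ is within distance $4r_i$. Let $a_i$ be the number of points of $R_i$ that are not isolated.

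Let $y$ be isolated and let $B$ be the closed ball of radius $r_i$ around it. Every point outside $B$ is within $r_i$ of another point of $R_i$. Its distance from each point of $B$ therefore exceeds $2r_i\ge r_{i+1}$. So a set with coverage error at most $r_{i+1}$ meets $B$, and its points in $B$ can all be replaced by $y$. These balls are disjoint, so we can choose $R_{i+1}$ to contain all isolated points of $R_i$. Hence
$$|R_{i+1}\setminus R_i|\le a_i.\tag{2}$$

Join two nonisolated points if their distance is at most $4r_i$. The isolated points, together with a smallest dominating set of this graph, have coverage error at most $5r_i\le r_{i+t}$. Hence
$$a_i\le2(m_i-m_{i+t}).\tag{3}$$
Summing (2) and (3) gives $|\bigcup_iR_i|\le K+2tK$. Given $k\le K$, take the first $i$ with $r_i\ge\Gamma_k$. Then $|R_i|\le k$ and $\Gamma(R_i)\le(1+\varepsilon)\Gamma_k$.

*Uniformity.* Now let $r_i=(1+\varepsilon)^{i+1}\Delta_K$. Let $m_i<K$ be the largest cardinality of a set with all pairwise distances at least $r_i$. Again choose sets $R_i$ attaining $m_i$, and define isolated points and $a_i$ as before. By maximality, every point of $N$ is at distance less than $r_i$ from $R_i$.

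For isolated $y$, let $B$ be the open ball of radius $r_i$ around it. Distances between $B$ and its complement again exceed $2r_i$. No two points of $B$ are $r_i$ or more apart, since they could replace $y$ and enlarge $R_i$. Thus $R_{i+1}$ has at most one point in $B$, and we can choose it to contain $y$. This gives (2).

Every point of $N$ is at distance less than $5r_i$ from an isolated point or a point of the dominating set. An open ball of radius $5r_i$ contains at most one point of a set with pairwise distances at least $10r_i$. This gives (3).

Add to $\bigcup_iR_i$ a set of $K$ points attaining $\Delta_K$. If $\Delta_k<r_0$, any $k$ of these points will do. Otherwise take $k$ points of $R_i$, for the last $i$ with $r_i\le\Delta_k$. The pool has at most $2K+2tK\le11K/\varepsilon$ points. □

Theorem 2 is an existence statement. With two objectives a pool can be found without generating $N$.

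Start with the two ends of $N$, and repeatedly insert a point of $N$ farthest from the current set. Call the set of the first $n$ points $P_n$, stopping early if $N$ is exhausted. The farthest point within one gap is the critical point of Kidd et al. (2020), which their Voronoi cut computes. Each insertion creates two gaps, so $P_n$ takes at most $2n$ cuts.

**Proposition 1** *With two objectives, $p\in\{1,2,\infty\}$ and $n=\lceil17K/\varepsilon\rceil$, the set $P_n$ is both a coverage pool and a uniformity pool. The required representations are obtained by filtering $P_n$ optimally as if it were the whole nondominated set.*

**Proof:** Assume $\gamma=\Gamma(P_n)>0$, as otherwise $P_n=N$. The insertion distances do not increase, so $\Delta(P_{i+1})\ge\Gamma(P_i)$. In particular $\Gamma_K\le\Delta_K$, and the values of $\varphi$ on $P_{n+1}$ are at least $\gamma$ apart.

The set $\varphi(N)$ is covered by $K$ intervals of length $4\Gamma_K$. Therefore $n+1\le K(4\Gamma_K/\gamma+1)$, which gives $\gamma\le\varepsilon\Gamma_K/4$.

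Move each point of an optimal representation to its nearest point in $P_n$. For uniformity, this gives $k$ points with level at least $\Delta_k-2\gamma\ge\Delta_k/(1+\varepsilon)$. For coverage, it shows that the best $k$ points of $P_n$ cover $P_n$ within $\Gamma_k+\gamma$. They then cover $N$ within $\Gamma_k+2\gamma\le(1+\varepsilon)\Gamma_k$. □

## 5 A matching lower bound

We now show that the order in Theorem 2 is the best possible.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For all $K\ge2$ and $0<\varepsilon\le1$, and for each of coverage and uniformity, there is*

*(i) a finite biobjective nondominated set, for $p=1,2,\infty$, and*

*(ii) a connected, piecewise linear biobjective nondominated set, for $p=\infty$,*

*for which every pool has at least $cK\mu$ points. This remains true if the representation for cardinality $k$ may have up to $(1+\varepsilon)k$ points for coverage, or as few as $k/(1+\varepsilon)$ points for uniformity.*

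We plant $\Omega(\mu)$ arithmetic progressions in random positions, each serving one cardinality. Their union contains many short progressions that were not planted. The next lemma shows that these cannot be joined into long approximate ones.

### 5.1 Progressions that cannot be imitated

Let $\delta_1,\dots,\delta_n$ be distinct integers in $[D,2D)$. Let $A_j\subset\mathbb Z$ be a residue class modulo $\delta_j$, and put $M=\bigcup_jA_j$. The *$j$-cost* of an integer sequence $x_0,\dots,x_m$ is $\sum_{i=1}^mc_i$, where
$$c_i=|x_i-x_{i-1}-\delta_j|+\mathbf 1[x_i\notin M].$$

**Lemma 1** *Let $D,L$ be positive integers and $1\le n\le10^{-16}D$. The classes $A_j$ can be chosen so that the following holds. For each $j$, let $W_j$ be any nondecreasing sequence in $\{0,\dots,L-1\}$, and let $C_j$ be its $j$-cost. Then one can delete at most*
$$\sum_{j=1}^n\Big(3C_j+2D+\frac{L}{100D}\Big)$$
*terms so that the remaining terms of all the sequences are pairwise distinct.*

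**Proof:** Choose the classes independently and uniformly, and put $\rho=n/D$. Fix $j$. Call an integer sequence $x_0,\dots,x_D$ *tight* if $x_0\in M$ and
$$c_1+\dots+c_u\le u/2\qquad\text{for all }1\le u\le D.$$
A tight sequence is strictly increasing and has $x_1=x_0+\delta_j\in M$. At least $1+u/2$ of its terms $x_0,\dots,x_u$ lie in $M$.

Let $B_j$ consist of the integers outside $A_j$ at which a tight sequence starts, together with the points of $A_j$ that also belong to another class. We first show that
$$\Pr(x\in B_j)\le\frac1{100D}\qquad\text{for every }x\in\mathbb Z.\tag{4}$$

Suppose a tight sequence starts at $x_0=x\notin A_j$. Let $u$ be the first index such that $x_u$ belongs to $A_j$ or shares a class with an earlier term. It exists because more than $n$ terms lie in $M$. We have $u\ge2$, since $x_1\notin A_j$ and no other $\delta_l$ divides $\delta_j$. The set $I=\{i\le u:x_i\in M\}$ contains $0$, $1$ and $u$, so
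$$|I|-2\ge\max\{1,u/2-1\}\ge u/4.$$

Call $(x_1,\dots,x_u,I)$ the *pattern* of the sequence. It determines $c_1,\dots,c_u$. Summing $2^{-c_i}$ over all choices for one step gives $\frac32\sum_{e\in\mathbb Z}2^{-|e|}=\frac92$. For given $x$ and $u$, there are therefore at most $2^{u/2}(9/2)^u<7^u$ patterns.

Fix a pattern. It can arise in two ways.

- We have $x_u\in A_j$. The other terms indexed by $I$ lie in distinct classes different from $A_j$. By independence and a union bound over these classes, this has probability at most $\rho^{|I|-1}/D$.

- The term $x_u$ shares a class $A_l$ with some $x_v$, where $v<u$. There are at most $u$ choices of $v$. For each, $\delta_l$ divides the fixed positive integer $x_u-x_v\le3Du$, which leaves at most $3u$ choices of $l$. The other $|I|-2$ terms lie in distinct classes different from $A_l$. This has probability at most $3u^2\rho^{|I|-2}/D$.

The probability that $x$ lies both in $A_j$ and in another class is at most $\rho/D$. Altogether,
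$$\Pr(x\in B_j)\le\frac1D\Big(\rho+\sum_{u\ge2}4u^2(7\rho^{1/4})^u\Big).$$
This proves (4), since $7\rho^{1/4}\le7\cdot10^{-4}$. We may therefore fix the classes so that
$$\sum_j|B_j\cap[0,L)|\le\frac{nL}{100D}.\tag{5}$$

Now let $W_j=(x_0,\dots,x_m)$. Call an index $v$ *spoiled* if $c_{v+1}+\dots+c_{v+u}>u/2$ for some $1\le u\le m-v$. We bound their number by the usual covering argument for maximal inequalities. Take the first spoiled index $v$ with a corresponding $u$, remove the indices $v,\dots,v+u-1$, and repeat. The costs charged in different rounds belong to disjoint sets of steps. So at most $2C_j$ indices are spoiled.

Delete the terms with spoiled indices, the at most $C_j+1$ terms outside $M$, and the last $D$ terms. This removes at most $3C_j+2D$ terms. Every remaining $x_v$ starts a tight sequence and has $x_{v+1}>x_v$. The remaining terms of $W_j$ are therefore distinct.

Finally delete those in $B_j$, whose total number is bounded by (5). What is left of $W_j$ lies in $A_j$ and in no other class. □

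### 5.2 Choice of parameters

We prove Theorem 3 with the relaxed cardinalities. Let $Q=1000$, and let $\kappa>0$ be a sufficiently small absolute constant. Constants implied by $O(\cdot)$ below do not depend on $\kappa$.

If $\mu$ is bounded by a constant, take $K$ points on a line for (i) and a line segment for (ii). Every pool then has at least $K/2$ points, which suffices. We may thus assume that $\mu$ is large in terms of $\kappa$.

Let $D$ be the largest multiple of $Q$ not exceeding $\kappa\mu$, and put
$$L=(K-2)D,\qquad n=\lfloor10^{-16}D\rfloor,\qquad \delta_j=D+1+(j-1)Q,\qquad \eta=2D\varepsilon.$$
Then $D\le\kappa K$, $\eta\le2\kappa$ and $\varepsilon\le\kappa$. Each $\delta_j$ lies in $[D,2D)$ and is congruent to $1$ modulo $Q$, hence odd. Take the classes given by Lemma 1.

In each of the four cases we construct $N$ and prove the following for every pool $P$.

$(*)$ *For every $j$ there is a nondecreasing sequence $W_j$ in $\{0,\dots,L-1\}$ with $j$-cost at most $K/50$. At least $K/5$ of its terms are images of points of $P$ under a map $N\to\mathbb Z$ that does not depend on $j$.*

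Lemma 1 then gives
$$|P|\ge n\Big(\frac K5-\frac{3K}{50}-2D-\frac K{100}\Big)\ge\frac{nK}{10}=\Omega(K\mu),$$
which is the theorem.

When proving $(*)$ we fix $j$ and write $\delta=\delta_j$ and $A=A_j\cap[0,L)$. Note that $|A|$ differs from $L/\delta$ by less than $1$, and that $|A|\le K-2$.

### 5.3 Finite nondominated sets

We identify an integer $x$ with the point $(x,-x)$. Each of the three metrics is then a constant multiple of $|x-x'|$, and we may ignore the constant.

*Uniformity.* Let $N=M\cap[0,L)$ and $k=|A|$, so that $\Delta_k\ge\delta$. The pool contains points $x_0<\dots<x_m$ with $m\ge L/\delta-2-\varepsilon K$ whose gaps are at least $\delta/(1+\varepsilon)>\delta-1$. The gaps are integers, so they are at least $\delta$. The $j$-cost is therefore
$$x_m-x_0-m\delta\le2\delta+\varepsilon K\delta=O(\kappa K),$$
and $(*)$ follows.

*Coverage.* Let $N$ consist of those integers in $[0,4L)$ that are odd or belong to $4M$. The set $4A\cup\{1,4L-1\}$ has coverage error at most $2\delta-1$. Indeed, the midpoint of two consecutive points of $4A$ is congruent to $2$ modulo $4$, and so is not in $N$.

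Take $k=|A|+2$. Since $(1+\varepsilon)(2\delta-1)<2\delta$, the pool contains points $z_0<\dots<z_m$ with coverage error at most $2\delta-1$ and $m\le L/\delta+2+\varepsilon K$. Let $o_i$ be $1$ if $z_i$ is odd and $0$ otherwise. We claim that
$$\sigma_i:=4\delta-(z_i-z_{i-1})\ge o_{i-1}+o_i.$$
Otherwise parity gives $z_i-z_{i-1}\ge4\delta+2-o_{i-1}-o_i$. The odd integer $z_{i-1}+2\delta+1-o_{i-1}$ would then lie between these two points, at distance at least $2\delta$ from both.

Covering $1$ and $4L-1$ requires $z_m-z_0\ge4L-4\delta$. Hence $m\ge L/\delta-1$ and
$$\sum_i\sigma_i\le4\delta m-4L+4\delta=O(\kappa K).$$
Put $x_i=\lfloor z_i/4\rfloor$. If $\sigma_i=0$, both ends of the step are in $4M$ and $c_i=0$. Otherwise $c_i\le(\sigma_i+3)/4+1\le2\sigma_i$. This proves $(*)$ and completes part (i).

### 5.4 Connected nondominated sets for $p=\infty$

Let $h$ be a continuous piecewise linear function with slopes at most $1/2$ in absolute value. The curve
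$$N=\{(s+h(s),\,-s+h(s)):\ -\tfrac12\le s\le L-\tfrac12\}$$
is a connected nondominated set. Identifying its points with their parameters, we have
$$d(s,s')=|s-s'|+|h(s)-h(s')|.$$
In both constructions $h$ has equal values at the two ends, so normalising the objectives only rescales distances. For a parameter $s_i$, let $x_i$ be a nearest integer in $\{0,\dots,L-1\}$, with ties broken downwards.

*Uniformity.* For $x\in M$ and $|s-x|\le1/2$, put
$$h(s)=(-1)^x\big(\tfrac14-\tfrac12|s-x|\big),$$
and put $h=0$ elsewhere. As $\delta$ is odd, consecutive points of $A$ are at distance $\delta+1/2$. Take $k=|A|$. The pool contains points $s_0<\dots<s_m$ with consecutive distances at least $\delta+1/2-\eta$, where $L/\delta-2-\varepsilon K\le m\le K$.

Let $w_i=1/4-|h(s_i)|$. Then $|s_i-x_i|\le2w_i$, and $w_i=1/4$ if $x_i\notin M$. The distance bound gives
$$\sigma_i:=s_i-s_{i-1}-\delta+\eta\ge w_{i-1}+w_i.$$
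Consequently
$$c_i\le\sigma_i+\eta+2w_{i-1}+2w_i+4w_i\le7\sigma_i+\eta.$$
Since $\sum_i\sigma_i\le L-m\delta+m\eta=O(\kappa K)$, we obtain $(*)$.

*Coverage.* Differences in $h$ are now a disadvantage. We therefore give all points of $M$ the same height and let the height vary elsewhere:
$$b(s)=\frac{\operatorname{dist}(s,Q\mathbb Z)}{10Q},\qquad h(s)=\max\Big\{b(s),\ \frac18-\frac12\operatorname{dist}(s,M)\Big\}.$$
Since $b\le1/20$, we have $h=1/8$ on $M$. So consecutive points of $A$ are at distance $\delta$, and each end of $N$ is within $\delta$ of the nearest point of $A$. Select every second point of $A$, starting with the first, and also select the last. By monotonicity, these $k\le L/(2\delta)+2$ points have coverage error at most $\delta$.

The pool thus contains a set $R$ with $|R|\le(1+\varepsilon)k$ and $\Gamma(R)\le\delta+\eta$. In each gap of $R$ insert a point equidistant from the two ends of the gap. By monotonicity, it is within $\delta+\eta$ of both. We obtain $s_0<\dots<s_m$ with consecutive distances at most $\delta+\eta$, and
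$$m=2|R|-2\le L/\delta+2+2\varepsilon K,\qquad s_m-s_0\ge L-2(\delta+\eta).$$
In particular $m\le1.01K$ and $|R|\ge L/(2\delta+2\eta)\ge K/5$.

Put $\tau_i=\delta+2\eta-(s_i-s_{i-1})$. Then
$$|h(s_i)-h(s_{i-1})|\le\tau_i,\qquad |s_i-s_{i-1}-\delta|\le\tau_i,\qquad \sum_i\tau_i=O(\kappa K).$$

Call $s_i$ *low* if $h(s_i)=b(s_i)$. We show that few points are low. Divide the indices into consecutive blocks of length $Q$, the last possibly shorter. If a block has three low points, two of them, $s_u<s_v$, have residues modulo $Q$ in the same half of $[0,Q]$. Let $\tau=\sum_{u<i\le v}\tau_i$. The difference $s_v-s_u$ is within $\tau$ of $(v-u)\delta$, an integer not divisible by $Q$. The two residues therefore differ by at least $1-\tau$. As $b$ is linear on each half,
$$\tau\ge|b(s_v)-b(s_u)|\ge\frac{1-\tau}{10Q},$$
so $\tau\ge1/(11Q)$. This can happen in only $O(\kappa K)$ blocks. Hence there are at most $2m/Q+O(\kappa K)$ low points.

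If $s_i$ is not low, then $x_i\in M$ and $|s_i-x_i|<1/4$. For a step with no low end, $c_i$ is thus an integer less than $\tau_i+1/2$, which gives $c_i\le2\tau_i$. Every other step has $c_i\le\tau_i+2$. The $j$-cost is therefore at most
$$8m/Q+O(\kappa K)\le K/50.$$
This proves $(*)$ and completes the proof of Theorem 3. □

## 6 Connected nondominated sets for $p=1$

In this section $N$ is a connected biobjective nondominated set with more than one point, and $p=1$. After scaling, $N$ is an interval $[0,L]$ of any convenient length, with
$$\Gamma_k=\frac L{2k},\qquad \Delta_k=\frac L{k-1}.$$
The results also apply to a line segment when $p=2$ or $p=\infty$.

### 6.1 Sharing points between cardinalities

We use the following result of Ford (2008). For $1\le y\le x/2$, the number of positive integers up to $x$ with a divisor in $(y,2y]$ is $O(x/(\log Y)^{\theta_0})$. Here $Y=\min\{y,x/y\}+3$ and $\theta_0=1-(1+\log\log2)/\log2=0.08607\ldots$

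**Theorem 4** *Let $N$ be connected and biobjective, let $p=1$, and suppose $K\ge1/\varepsilon\ge2$. Then some set of*
$$O\Big(\frac K{\varepsilon\,(\log1/\varepsilon)^{0.086}}\Big)$$
*points is both a coverage pool and a uniformity pool.*

**Proof:** Let $n=\lceil1/\varepsilon\rceil$, which by Theorem 2 we may assume to be large. Put $L=2Kn$ and $\lambda=\lceil\log n\rceil$.

It suffices that, for every $g\le2K$, the pool divides $[0,L]$ into $g$ gaps whose lengths are within a factor $1+1/n$ of each other. For uniformity we then take $g=k-1$. For coverage we take $g=2k$ and keep every second point, starting with the first interior one.

For $g\le2K/\lambda$, use a grid dividing $[0,L]$ into $\lceil L/\lambda\rceil$ equal cells. Distribute the cells among the gaps as evenly as possible. Each gap receives at least $n$ cells, as required.

For larger $g$, let $\delta=\lfloor L/g\rfloor$, so that $n\le\delta<\lambda n$. Write $L=a\delta+b(\delta+1)$ with nonnegative integers $a,b$ satisfying $a+b=g$. Take $a$ steps of length $\delta$ from the left end, and $b$ steps of length $\delta+1$ from the right end. All points used lie in $S\cup(L-S)$, where $S$ is the set of integers in $[0,L]$ with a divisor in $[n,\lambda n]$.

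Cover $[n,\lambda n]$ by $O(\log\lambda)$ dyadic intervals. In each application of Ford's bound we have $Y\ge\sqrt n$, because $K\ge n$. Thus $|S|=O(L\log\log n/(\log n)^{\theta_0})$, and the result follows from $\theta_0>0.086$. □

### 6.2 A limit on sharing

Let $F_T(n)$ be the least size of a set of integers that contains $T$-term arithmetic progressions with $n$ distinct positive differences. The arithmetic Kakeya conjecture asserts that for every $\theta<1$ there is a $T$ with $F_T(n)=\Omega(n^\theta)$ (Green and Ruzsa, 2019, Conjecture 1′).

Katz and Tao (2002) proved the following; see Tao (2025) for this formulation. For every $\alpha>1.67513\ldots$ there are finitely many slopes $r\in(\mathbb Q\cup\{\infty\})\setminus\{-1\}$ such that every finite $E\subset\mathbb Z^2$ satisfies
$$|\pi_{-1}(E)|\le\max_r|\pi_r(E)|^\alpha,$$
where $\pi_r(x,y)=x+ry$ and $\pi_\infty(x,y)=y$.

As in Green and Ruzsa (2019), this bounds $F_T$. For suitable $T$ there are two distinct positions in a $T$-term progression whose terms $x,y$ make every $(x+ry)/(1+r)$ another term. Let $E$ contain this pair for each of the $n$ progressions. Then $|\pi_{-1}(E)|=n$, so $n\le F_T(n)^\alpha$. In particular, for some fixed $T$,
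$$F_T(n)\ge n^{0.596}.\tag{6}$$

**Theorem 5** *Let $N$ be connected and biobjective with more than one point, and let $p=1$. If $T\ge2$ and $\nu=\lfloor\mu\rfloor\ge56T$, then every coverage pool and every uniformity pool has at least*
$$10^{-4}\,T^{-2}\,K\,F_T(\lceil\nu/20\rceil)$$
*points. Consequently every pool has $\Omega(K\mu^{0.596})$ points. If the arithmetic Kakeya conjecture holds, every pool has $\Omega_\theta(K\mu^\theta)$ points for each $\theta<1$.*

**Proof:** Take $L=K\nu$, and let $P$ be a pool. Fix one of the $\nu$ integers $\delta\in[2\nu,3\nu)$. Put $k=\lfloor L/\delta\rfloor\le K/2$, and note that $\delta\varepsilon\le3$. Let $z_0<\dots<z_m$ be the representation in $P$ for cardinality $k+1$, with gaps $g_i=z_i-z_{i-1}$.

For uniformity, $m=k$, every gap is at least $\delta-3$, and the gaps sum to at most $L$. For coverage, $m\le k$, every gap is at most $\delta+3$, and the gaps sum to at least $L-\delta-3$. In both cases
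$$m\ge K/4,\qquad \sum_i|g_i-\delta|\le\delta+3+6k\le7K.$$

Call $z_v$ *regular* if $v\le m-T$ and $\sum_{i=v+1}^{v+T}|g_i-\delta|\le56T$. At most $K/8$ indices violate the second condition, so at least $K/8-T\ge K/10$ points are regular. The gap after a regular point is at least $2\nu-56T\ge\nu$. The regular points therefore lie in different cells $[a\nu,(a+1)\nu)$, where $0\le a<K$.

Now count pairs consisting of a value of $\delta$ and a cell containing a regular point for it. There are at least $K\nu/10$ pairs. So at least $K/20$ cells contain regular points for at least $\nu/20$ values of $\delta$.

For such a cell let $P_a=P\cap[a\nu,(a+4T)\nu)$. If $z_v$ is regular and lies in the cell, then $z_v,\dots,z_{v+T}\in P_a$. Moreover, $\lfloor z_v\rfloor+i\delta$ is within $56T+1$ of $z_{v+i}$ for $0\le i\le T$. The integers within $56T+1$ of $P_a$ thus contain $T$-term progressions with at least $\nu/20$ distinct differences. Hence
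$$115T\,|P_a|\ge F_T(\lceil\nu/20\rceil).$$
Each point of $P$ lies in at most $4T$ of the sets $P_a$, and summing over the cells gives the first claim.

The other claims follow from (6) and from the conjecture, respectively. For bounded $\mu$ they follow from $|P|\ge K/2$. □

## 7 Conclusion

Leaving the cardinality open until the points have been generated multiplies the number of points needed by $\Theta(\min\{K,1/\varepsilon\})$ in the worst case. This factor is the same for coverage and uniformity. It is reached with two objectives and does not grow when more are added. For $K\ge1/\varepsilon$ and two objectives, farthest-point insertion by Voronoi cuts followed by filtering therefore generates a worst-case optimal number of points, up to a constant factor. We have not optimised the constants, and the one in Theorem 3 is very small.

Two cases remain open for connected biobjective sets. Under the Manhattan metric with $K\ge1/\varepsilon$, the exponent of $1/\varepsilon$ lies between $0.596$ and $1$, and we have shown it to be $1$ only under the arithmetic Kakeya conjecture. Under the Euclidean metric, line segments give the same lower bound, but we do not know whether a curved set can force $\Omega(K/\varepsilon)$ points.
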